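# Sharp time complexity of testing planted cliques and dense subhypergraphs, by reduction from sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time is needed to detect a planted clique or a dense subhypergraph in a random $m$-uniform hypergraph on $N$ vertices. For every $m\ge2$ we give a polynomial-time reduction to these problems from a problem on ordinary graphs: recovering one community in a sparse graph below the Kesten–Stigum threshold. Assume that this recovery problem takes as long as its low-degree lower bound predicts. Then no polynomial-time test detects a clique of size $\exp\{(\log N)^\theta\}$, $\theta<1$, in a graph or in a hypergraph. Moreover, the optimal running time is $\exp\{(\log N)^{m/(m-1)+o(1)}\}$ for cliques of polylogarithmic size, and for dense subhypergraphs with fixed edge probabilities below one and size up to $N^{1/2-\epsilon}$.

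## 1. Introduction

Fix $m\ge2$, and let $A$ be the adjacency tensor of an $m$-uniform hypergraph on $[N]$. For known $0<p_0<p_1\le1$, consider
$$H_0:A\sim\mathcal H_m(N,p_0)\quad\text{vs.}\quad H_1:A\sim\mathcal H_m(N,p_0;n,p_1).\tag{1}$$
Under $H_0$, each $m$-set is independently an edge with probability $p_0$. Under $H_1$, this probability is raised to $p_1$ inside an unknown set $S$ of $n$ vertices. The case $p_1=1$ is the hypergraphic planted clique (HPC), which is the usual planted clique (PC) when $m=2$. A test $T$, possibly randomized, has risk
$$\gamma_N(T)=\mathbb P_0(T=1)+\max_{|S|=n}\mathbb P_S(T=0).$$
It is *asymptotically powerful* if $\gamma_N(T)\to0$ and *asymptotically powerless* if $\liminf\gamma_N(T)\ge1$.

Yuan and Shang [19] showed that, for fixed $p_0$ and $p_1$, detection becomes possible when $n$ is of order $(\log N)^{1/(m-1)}$. They observed that HPC therefore appears easier than PC. The tests attaining this boundary are exhaustive searches, and no polynomial-time test is known for $n\le N^{1/2-\epsilon}$. The conjecture that none exists is the starting point of many lower bounds for tensor problems [4, 20]. Luo and Zhang [14] asked whether it can be derived from the graph case, and how much easier HPC is than PC.

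This paper derives the hardness of both from one model of sparse graphs. Let $G$ be a random graph on $M$ vertices. Each vertex independently joins a community $C$ with probability $\rho$. Given $C$, edges are independent, with probability $q_1$ inside $C$ and $q_0$ elsewhere. We write $G\sim\mathcal G(M;b,r,s)$ when $q_1>q_0$ and
$$q_0=M^{-b},\qquad M\rho^2=(\log M)^r,\qquad \Delta:=\frac{(q_1-q_0)^2}{q_0(1-q_0)}=(\log M)^{-s}.\tag{2}$$
The Kesten–Stigum ratio, which governs spectral methods and belief propagation [11], is $M\rho^2\Delta=(\log M)^{r-s}$. Recovery is believed to be hard when this ratio tends to zero [5, 16, 18].

An algorithm on $M$ vertices has *time exponent* $\sigma\ge1$ if it runs in time $\exp\{O((\log M)^\sigma)\}$. Thus $\sigma=1$ means polynomial time. Algorithms are given the model parameters. An arithmetic operation on these parameters, or the toss of a biased coin, counts as one step.

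**Hypothesis KS($b$).** *Let $0<r<s$ and $1\le\sigma<s<2$. For $G\sim\mathcal G(M;b,r,s)$, every estimator $\hat C$ with time exponent $\sigma$ satisfies $\mathbb P(|\hat C\triangle C|\le|C|/2)<1/2$ for all large $M$.*

The bound $\sigma<s$ is the low-degree prediction: polynomials of degree $(\log M)^s$ cannot estimate $C$ (Proposition 4.3). For order $m$, we need the hypothesis at a single irrational $b\in(\frac1{m+1},\frac1m)$. Table 1 summarizes the consequences. Throughout, $\theta\in(0,1)$ and $\epsilon\in(0,1/2)$ are constants, and
$$\xi_N=\exp\{-(\log N)^\theta\}.$$

| Edge probabilities | Size | All tests powerless below exponent | A powerful test has exponent |
|---|---|---|---|
| $p_0$ fixed, $p_1=1$ | $\log n=(\log N)^{o(1)}$ | $\frac m{m-1}$ | $\frac m{m-1}$ |
| $p_0$ fixed, $p_1=1$ | $\log n\le(\log N)^\theta$ | $\frac{m-\theta}{m-1}$ | $\frac m{m-1}$ |
| $p_0<p_1<1$ fixed | $n\le N^{1/2-\epsilon}$ | $\frac m{m-1}$ | $\frac m{m-1}$ |
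| $p_0=\xi_N$, $p_1<1$ fixed | $n\le N^{1/2-\epsilon}$ | $\frac{m-\theta}{m-1}$ | $\frac{m-\theta}{m-1}$ |

*Table 1. Time exponents for (1). The third column assumes KS($b$). The fourth assumes $n^{m-1}\gg\log N$.*

The reduction (Theorem 4.1) is unconditional, while the lower bounds depend on KS($b$). That hypothesis is formulated here on a finer scale than the recovery conjecture of [5], which allows a polynomial gap to the threshold. A fine scale is to be expected, since any problem that reduces to HPC in polynomial time is solvable in quasi-polynomial time. The results do not cover exact cliques of size $N^{\Omega(1)}$. At those sizes, a fraction $\xi_N$ of the clique's edges must be missing.

Earlier reductions mostly start from planted cliques: from PC to dense subgraphs [5, 10], and from HPC or its variants to tensor problems [4, 20]. Hirahara and Shimizu [12] proved that many forms of the PC conjecture are equivalent. Bresler and Harbuzova [6] reduced noisy XOR to tensor PCA, by maps that do not increase the order. For hypergraphs, lower bounds against low-degree polynomials appear in [8, 9]. We know of no earlier reduction to HPC with $m\ge3$ from a problem on graphs, or to PC from community recovery below the Kesten–Stigum threshold.

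## 2. Detection of HPC

Take $p_1=1$ in (1).

**Theorem 2.1.** *Let $m\ge2$ and $p_0\in(0,1)$ be fixed.*

(I) *Assume KS($b$) for an irrational $b\in(\frac1{m+1},\frac1m)$. If $\log n\le(\log N)^\theta$, then every test with time exponent*
$$\sigma<\frac{m-\theta}{m-1}\tag{3}$$
*is asymptotically powerless. In particular, so is every polynomial-time test.*

(II) *If $n^{m-1}\gg\log N$, then some test with time exponent $m/(m-1)$ is asymptotically powerful.*

Part (II) is the familiar search for a clique slightly larger than those present under $H_0$; see [19, Theorem 2.1]. For polylogarithmic $n$, Part (I) applies with every $\theta>0$ and shows that the exponent of this search is optimal.

If the hypothesis holds for each order, the optimal exponents for $m=2,3,4,\dots$ are $2,\frac32,\frac43,\dots$. For polylogarithmic cliques this answers the question of [14] about how much easier HPC is. It also rules out, at these sizes, a polynomial-time reduction from order $m$ to order $m'>m$. Such a reduction, followed by the test in Part (II), would have time exponent $m'/(m'-1)<m/(m-1)$.

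For $m=2$, the lower bound $\exp\{(\log N)^{2-o(1)}\}$ is close to the time $N^{\Omega(\log N)}$ that [15] takes as an assumption for larger cliques.

## 3. Detection of general dense subhypergraph

When $p_1<1$, the lower bound extends to nearly $\sqrt N$ planted vertices.

**Theorem 3.1.** *Let $m\ge2$, and assume KS($b$) for an irrational $b\in(\frac1{m+1},\frac1m)$. Suppose*
$$\xi_N\le p_0<p_1\le1-\xi_N,\qquad n\le N^{1/2-\epsilon}.\tag{4}$$
*Then every test whose time exponent satisfies (3) is asymptotically powerless.*

The exponent $1/2$ in (4) cannot be increased. For fixed $p_0<p_1$ and $n\gg\sqrt N$, counting all edges is asymptotically powerful [19].

The exponent in (3) is also sharp. Let $H_p(q)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. Fix $p$ with $\limsup p_0<p<p_1$, and let $n_*\ge m$ be the least integer such that
$$\binom{n_*}mH_{p_0}(p)\ge2n_*\log N.$$
The *small scan test* rejects $H_0$ if some $n_*$ vertices span at least $p\binom{n_*}m$ edges.

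**Theorem 3.2.** *Let $p_1\in(0,1]$ be fixed and $n^{m-1}\gg\log N$. The small scan test is asymptotically powerful*

(I) *with time exponent $m/(m-1)$, if $p_0<p_1$ is fixed;*

(II) *with time exponent $(m-\theta)/(m-1)$, if $p_0=\xi_N$.*

## 4. Reduction from a sparse graph

Both lower bounds follow from the next theorem, which is our main result. Besides (4), it covers cliques with
$$\xi_N\le p_0\le1-\xi_N,\qquad p_1=1,\qquad n\le1/\xi_N.\tag{5}$$

**Theorem 4.1.** *Let $m\ge2$, let $b\in(\frac1{m+1},\frac1m)$ be irrational, and let $r,s>0$ satisfy*
$$r-m(s-1)>\theta.\tag{6}$$
*Suppose that (4) or (5) holds. Suppose also that a test $T$ satisfies $\gamma_N(T)\le1-c$ along an infinite sequence of $N$, for a constant $c>0$.*

*Then there are an integer $K$ and an algorithm on graphs with $M=N^K$ vertices that runs in polynomial time, apart from polynomially many calls to $T$. Along this sequence, its output $\hat C$ has the following properties with probability $1-o(1)$.*

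(I) *If $G\sim\mathcal G(M;b,r,s)$, then $\hat C\subset C$ and $|\hat C|=(1-o(1))|C|$.*

(II) *If $G$ is an Erdős–Rényi graph with edge probability $q_0$, then $\hat C=\emptyset$.*

The difficulty is that a pair of vertices of $G$ carries signal $\Delta\to0$, whereas every edge of a clique must be present. We therefore represent one hypergraph vertex by a *bundle* of $t$ graph vertices, with $t$ close to $\log M$. The number of common neighbors of $m$ bundles then has signal-to-noise ratio about
$$M\rho^2(t\Delta)^m\approx(\log M)^{r-m(s-1)}.$$
This can diverge even when $r<s$ and $s>1$.

A random bundle lies in $C$ with probability $\rho^t$, which is far too small. Instead we obtain bundles as copies of a tree with $\Theta(t)$ vertices, attached to $m$ guessed vertices. The tree is designed to have about $M^a$ disjoint copies, for a small $a>0$. About $M^{a/2}$ of them lie inside $C$, and all the others avoid $C$.

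Several ingredients come from earlier work. Guessing planted vertices goes back to [1]. Counting trees attached to guessed vertices is the method of Bhaskara et al. [3]. The use of the weight "vertices minus $b$ times edges" for irrational $b$ follows Shelah and Spencer [17]. The embedding step in Lemma 5.4 is an idea of Hirahara and Shimizu [12].

By Part (II), one can also start from a detection hypothesis. Counting the edges of $G$ has signal-to-noise ratio of order $(M\rho^2)^2\Delta=(\log M)^{2r-s}$. The next hypothesis says that no fast test does much better.

**Hypothesis TD($b$).** *Let $0<2r<s$ and $1\le\sigma<s<2$. Every test with time exponent $\sigma$ between $\mathcal G(M;b,r,s)$ and the Erdős–Rényi graph with edge probability $q_0$ has total error above $1/2$ for all large $M$.*

**Corollary 4.2.** *With TD($b$) in place of KS($b$), Theorems 2.1(I) and 3.1 hold for $\theta<1/2$ and $\sigma<(2m-2\theta)/(2m-1)$.*

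Finally, we record the evidence for the two hypotheses. Part (I) below uses the method of Sohn and Wein [18], and Part (II) is a standard calculation. We include proofs to cover our exact parameters.

**Proposition 4.3.** *Let $G\sim\mathcal G(M;b,r,s)$, and let $g$ be a polynomial of degree at most $(\log M)^s$ in the edge indicators. The following bounds are uniform in $g$.*

(I) *If $r<s$, then $\mathbb E[g\,\mathbf 1\{1\in C\}]\le(1+o(1))\rho\,(\mathbb Eg^2)^{1/2}$. This is asymptotically no better than the constant $g=1$.*

(II) *If $2r<s$, then $|\mathbb Eg-\mathbb E_0g|\le o(1)(\operatorname{Var}_0g)^{1/2}$, where the subscript $0$ refers to the Erdős–Rényi graph.*

The usual heuristic matches degree $D$ with time roughly $e^D$ [13]. It is not valid for all problems [7], so the proposition does not prove either hypothesis.

## 5. Proofs

**Proof of Theorems 2.1(I) and 3.1 and Corollary 4.2.** Suppose that a test with time exponent $\sigma$ is not asymptotically powerless. Then its risk is at most $1-c$ infinitely often, for some $c>0$.

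Under (3), choose $s$ with $\sigma<s<(m-\theta)/(m-1)$. Then $s<2$ and $s-m(s-1)>\theta$, so (6) holds for some $0<r<s$. Theorem 4.1(I) gives an estimator with time exponent $\sigma$ that contradicts KS($b$).

For the corollary, choose $\sigma<s<(2m-2\theta)/(2m-1)$. Then (6) holds for some $0<r<s/2$. The test $\mathbf 1\{\hat C\ne\emptyset\}$ contradicts TD($b$). ∎

**Proof of Theorems 2.1(II) and 3.2.** Put $\theta=0$ if $p_0$ is fixed. In both cases $H_{p_0}(p)\asymp(\log N)^\theta$, so $n_*\asymp(\log N)^{(1-\theta)/(m-1)}$. Hence $n_*\to\infty$, and $n_*\le n$ eventually.

By Chernoff's bound, the type I error is at most $N^{n_*}\exp\{-\binom{n_*}mH_{p_0}(p)\}\le N^{-n_*}$. The type II error vanishes by the law of large numbers, applied to any $n_*$ vertices of $S$. The running time is $N^{n_*+O(1)}$. ∎

The proof of Theorem 4.1 needs four lemmas. The first constructs the tree.

A *pattern* is a finite rooted tree with vertex set $V$, together with a number $h_u\in\{0,\dots,m\}$ for each $u\in V$. This will be the number of guessed vertices joined to $u$. For $U\subset V$, set
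$$e(U)=\#\{\text{tree edges inside }U\}+\sum_{u\in U}h_u,\qquad f(U)=|U|-b\,e(U).$$

**Lemma 5.1.** *Let $b\in(\frac1{m+1},\frac1m)$ be irrational. There is $\delta\in(0,b)$ with the following property. For every nonempty open interval $I\subset(0,\delta)$ and every integer $t\ge1$, one can construct in $O_I(t)$ steps a pattern such that $t\le|V|=O_I(t)$, some $h_u$ equals $m$, and*
$$f(V)\in I,\qquad f(U)\ge\delta\quad\text{whenever }\emptyset\ne U\subsetneq V.$$

*Proof.* Let $x_u$ be the value of $f$ on the set consisting of $u$ and its descendants. Then
$$x_u=1-bh_u-\sum_{v\text{ child of }u}(b-x_v).$$
The *value* of a pattern is $x_u$ at its root.

*Paths.* Let $P_1$ be a single vertex with $h=m$. Its value is $y_1=1-mb\in(0,b)$. Obtain $P_{j+1}$ by placing a new root above $P_j$, with $h\in\{m-1,m\}$ chosen so that $y_{j+1}=y_j+1-b-hb$ lies in $[0,b)$. Then $y_j\equiv j\pmod b$. Since $b$ is irrational, the $y_j$ are nonzero and dense in $(0,b)$.

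*Moves.* A move adds to a pattern a new root with $h=0$. Its children are the old root and the roots of new paths $P_{j_1},\dots,P_{j_k}$. This increases the value by
$$\alpha=1-b-\sum_i(b-y_{j_i}).$$
Such increments are dense in $(-\infty,1-b)$. Each has the form $i-jb$, where $i,j\ge1$ are integers.

Fix moves with increments $\alpha_+\in(0,b/4)$ and $\alpha_-\in(-b/4,0)$, and let
$$Q=[b/2+\alpha_-,\ b/2+\alpha_+).$$
Fix a third move with increment $\alpha_*$ such that $-\alpha_*$ is interior to $Q$. Also fix a starting path with value in $Q$. Only finitely many paths occur in these choices. We can therefore take $0<\delta\le b/4$ so small that all $x_u$ in these paths lie in $[\delta,b-\delta]$, and $(0,\delta)-\alpha_*\subset Q$.

*Construction.* Beginning with the starting path, apply $\alpha_+$ when the value is below $b/2$, and $\alpha_-$ otherwise. The value stays in $Q$, where it rotates by $\alpha_+$ modulo $\alpha_+-\alpha_-$. This rotation is irrational: a relation $k\alpha_++l\alpha_-=0$ with positive integers $k,l$ would make $b$ rational. The value therefore visits $I-\alpha_*$ with bounded gaps.

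Stop at the first such visit after $t$ moves, and apply $\alpha_*$. The resulting pattern has the required size, and its value lies in $I$. Every vertex other than the root has $x_u\in[\delta,b-\delta]$.

*Subsets.* If $U$ is connected with top vertex $u$, then
$$f(U)=x_u+\sum_v(b-x_v),$$
where $v$ runs over the vertices outside $U$ whose parent is in $U$. All terms are positive. If $U\ne V$, then either $u$ is not the root or the sum is nonempty, so $f(U)\ge\delta$. For general $U$, add over connected components. ∎

We now fix the parameters of the reduction. Let $\kappa=(m+1)b-1\in(0,b)$. By (6), choose $\eta\in(0,1)$ and $\theta'$ with
$$\theta<\theta'<r-m(s-1)-m\eta.$$
Take an integer $K>\max\{4/\delta,\,8m/\kappa\}$, and set
$$M=N^K,\quad t=\lceil(\log M)^{1-\eta}\rceil,\quad J=\lceil\log\log M\rceil,\quad M'=\Big\lfloor\frac M{3J}\Big\rfloor,\quad N_1=\lfloor N^{1-\epsilon/2}\rfloor.$$
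Under (5) take $\epsilon=1/4$, so that $n\le N^{1/2-\epsilon}$ for large $N$ in both cases. Use the pattern of Lemma 5.1 with
$$I=\Big(\frac{1-3\epsilon/2}K,\ \frac{1-\epsilon}K\Big).$$
Write $a=f(V)$, and note that $a<\delta/4$.

Let $w=\{w_1<\dots<w_m\}$ be a set of vertices of $G$. Take a block of $M'$ other vertices. Inside it, fix disjoint cells indexed by $V$, each of size $L=\lfloor M'/|V|\rfloor$. A *copy* of the pattern is a choice of one vertex $\phi(u)$ from each cell such that:

- tree edges are mapped to edges of $G$;
- $\phi(u)$ is adjacent to $w_1,\dots,w_{h_u}$ for every $u$.

**Lemma 5.2.** *Condition on $w\cap C$.*

(I) *If $w\not\subset C$, the probability that some copy meets $C$ is at most $M^{-\delta/4+o(1)}$.*

(II) *If $w\subset C$, the following holds with probability $1-o(1)$. There are at most $N_1$ copies, and they are pairwise disjoint. Each lies inside $C$ or avoids $C$, and at least $n$ lie inside $C$.*

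*Proof.* Up to powers of $\log M$, the quantities $L$, $\rho$ and $q_1$ equal $M$, $M^{-1/2}$ and $M^{-b/2}$. Also $|V|$ and $e(V)$ are $O(t)$, and $(\log M)^{O(t)}=M^{o(1)}$. Hence the estimates below are uniform in $U\subset V$, and summing over $U$ costs a factor $2^{|V|}=M^{o(1)}$.

The expected number of copies with $\phi^{-1}(C)=U$ is at most
$$L^{|V|}\rho^{|U|}q_1^{e(U)}q_0^{e(V)-e(U)}=M^{a-f(U)/2+o(1)}.\tag{7}$$
For $\emptyset\ne U\subsetneq V$, this is at most $M^{-\delta/4+o(1)}$.

Suppose $w\not\subset C$ and $U=V$. Since some $h_u$ equals $m$, the bound (7) gains a factor $q_0/q_1$. It becomes $M^{(a-b)/2+o(1)}\le M^{-\delta/4+o(1)}$. This proves (I).

Now let $w\subset C$. By (7), with probability $1-o(1)$ every copy lies inside $C$ or avoids it. The expected number of copies is at most $M^{a+o(1)}=o(N_1)$, so Markov's inequality bounds their number.

Consider pairs of copies that agree exactly on a nonempty proper subset $U$. They share $e(U)$ edges. The expected number of such pairs avoiding $C$ is at most
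$$L^{2|V|-|U|}q_0^{2e(V)-e(U)}=M^{2a-f(U)+o(1)}.$$
The expected number inside $C$ is at most
$$(L\rho)^{2|V|-|U|}q_1^{2e(V)-e(U)}=M^{a-f(U)/2+o(1)}.\tag{8}$$
Both bounds sum to $o(1)$ over $U$, which gives disjointness.

Let $Y$ count the copies inside $C$. Then
$$\mathbb EY=(L\rho)^{|V|}q_1^{e(V)}=M^{a/2+o(1)}\ge N^{1/2-3\epsilon/4+o(1)}\gg n.$$
Disjoint choices of $\phi$ give independent events, so (8) yields $\operatorname{Var}Y\le\mathbb EY+o(1)$. Chebyshev's inequality completes the proof. ∎

Fix $t$ vertices of the pattern. Their images under a copy form a *bundle*. Suppose that we have disjoint bundles $B_1,\dots,B_\ell$ with $\ell\le N_1$, each inside $C$ or avoiding $C$. Let $\Sigma=\{i:B_i\subset C\}$.

Take a fresh block $W$ of $M'$ vertices. For an $m$-set $e\subset[\ell]$, say that $x\in W$ *hits* $e$ if it has exactly one neighbor in each $B_i$ with $i\in e$, and no neighbor in the other bundles. Let $X_e$ be the number of vertices that hit $e$, and put
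$$\nu_0=M'(tq_0)^m,\qquad \nu_1=M'\rho(tq_1)^m.$$
Then $\nu_0=M^{b-\kappa+o(1)}$ and $\nu_1=M^{(b-\kappa)/2+o(1)}\le\nu_0$. Since $q_1^2/q_0\sim\Delta$, for large $N$ we have
$$\frac{\nu_1^2}{J\nu_0}=(1+o(1))\frac{(\log M)^{r-m(s-1)-m\eta}}{3J^2}\ge(\log N)^{\theta'}.\tag{9}$$
Let $\mathcal P_\Sigma$ be the law of independent Poisson variables, indexed by the $m$-sets $e\subset[\ell]$, with means $\nu_0+\nu_1\mathbf 1\{e\subset\Sigma\}$.

**Lemma 5.3.** *Given the bundles and $\Sigma$, the law of $(X_e)$ is within total variation distance $M^{-\kappa/4}$ of $\mathcal P_\Sigma$, for large $N$.*

*Proof.* The vertices of $W$ are independent, identically distributed trials, and each hits at most one set. There are three kinds of hit.

First, $x\notin C$ and $x$ hits $e$. For every $e$, this has probability
$$\pi_0=(1-\rho)(tq_0)^m(1-q_0)^{\ell t-m}.$$
Second, $x\in C$ and $x$ hits a set $e\subset\Sigma$. This has probability
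$$\pi_1=\rho(tq_1)^m(1-q_1)^{|\Sigma|t-m}(1-q_0)^{(\ell-|\Sigma|)t}.$$
Third, $x\in C$ and $x$ hits a set $e\not\subset\Sigma$. The expected total number of these hits is at most
$$MN^m\rho\,t^mq_1^{m-1}q_0=N^mM^{-\kappa/2+o(1)}.$$

The counts of the first two kinds are multinomial, with total success probability $\pi\le N^m(\pi_0+\pi_1)\le N^mM^{-b}$. We use the bound $d_{TV}(\mathrm{Bin}(M',\pi),\mathrm{Poi}(M'\pi))\le\pi$ from [2]. Couple the totals, and allocate the successes identically. This shows that the counts are within distance $\pi$ of independent Poisson variables with means $M'\pi_0$ and $M'\pi_1$.

These means differ from $\nu_0$ and $\nu_1$ by relative errors at most $\rho+Ntq_0$ and $Ntq_1$, respectively. For products of Poisson laws, the Hellinger distance gives
$$d_{TV}^2\le\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2\le\sum_i(\lambda_i-\lambda_i')^2/\lambda_i.$$
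In our case the right side is at most
$$N^m\{\nu_0(\rho+Ntq_0)^2+\nu_1(Ntq_1)^2\}\le N^{m+2}M^{-\kappa+o(1)}.$$
The three errors in total variation add up to at most $N^mM^{-\kappa/2+o(1)}$. The claim follows because $N^m\le M^{\kappa/8}$. ∎

We do not know $|\Sigma|$, and $T$ may have a constant type I error. The next lemma deals with both issues.

**Lemma 5.4.** *There is a polynomial-time procedure, with calls to $T$, that behaves as follows on a sample from $\mathcal P_\Sigma$. It accepts with probability $N^{-\omega(1)}$ if $\Sigma=\emptyset$, and with probability $1-o(1)$ if $|\Sigma|\ge n$. Both bounds are uniform in $\ell\le N_1$ and $\Sigma$.*

*Proof.* *Step 1: forming hypergraphs.* Assign each unit of each count to one of $J$ arrays, uniformly at random. This produces $J$ independent Poisson arrays whose means are divided by $J$. For each entry, let $Z$ indicate that it exceeds $(\nu_0+\nu_1/2)/J$.

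Let $\varepsilon_0=\mathbb P(Z=1)$ for $e\not\subset\Sigma$, and $\varepsilon_1=\mathbb P(Z=0)$ for $e\subset\Sigma$. The Poisson Chernoff bounds and (9) give
$$\varepsilon_0,\varepsilon_1\le\exp\Big\{-\frac{\nu_1^2}{16J\nu_0}\Big\}\le\zeta:=\exp\{-(\log N)^{\theta'}/16\}=o(\xi_N^m).$$
Put $p_1'=\min\{p_1,1-\zeta\}$ and $d=(p_1'-p_0)/(1-\varepsilon_0-\varepsilon_1)$. Since $\zeta\le p_0\le p_1'\le1-\zeta$, we have $d\in[0,1]$.

Make $e$ an edge with probability $p_0-\varepsilon_0d$ if $Z=0$, and with probability $p_1'+\varepsilon_1d$ if $Z=1$. Both numbers lie in $[0,1]$. The resulting edges are independent, with probability exactly $p_1'$ inside $\Sigma$ and $p_0$ elsewhere.

For $i\le\ell$ and $j\le J$, restrict the $j$th hypergraph to $[i]$. Extend it to $N_1$ vertices, drawing each new edge independently with probability $p_0$. Call the result $A^{ij}$. For fixed $i$, these hypergraphs are independent.

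If $\Sigma=\emptyset$, each $A^{ij}$ has law $\mathcal H_m(N_1,p_0)$. If $|\Sigma|\ge n$, some $i$ satisfies $|\Sigma\cap[i]|=n$. For that $i$, the law of $A^{ij}$ is $\mathcal H_m(N_1,p_0;n,p_1)$. This is exact under (4), and holds up to total variation $n^m\zeta=o(1)$ under (5).

*Step 2: embedding.* Fix $R=\lfloor N/N_1\rfloor$ disjoint slots of $N_1$ vertices in $[N]$. Given a hypergraph $B$ on $N_1$ vertices, place it in a uniformly chosen slot and draw all other edges with probability $p_0$. Let $\psi(B)$ be the probability that $T=1$ on the result, minus $\mathbb P_0(T=1)$.

Let $\mathcal E=\{B:\psi(B)\ge c/4\}$, and let $\pi$ be its probability under $\mathcal H_m(N_1,p_0)$. If $\pi>0$, define
$$\Lambda=\frac1{R\pi}\sum_{k=1}^R\mathbf 1\{\text{the restriction of }A\text{ to slot }k\text{ is in }\mathcal E\}.$$
The slots are independent under $H_0$, so $\mathbb E_0\Lambda=1$ and $\operatorname{Var}_0\Lambda\le1/(R\pi)$. Therefore
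$$c/4\le\mathbb E[\psi(B)\mid B\in\mathcal E]=\operatorname{Cov}_0(\Lambda,T)\le(R\pi)^{-1/2}.$$
It follows that $\pi=O(N^{-\epsilon/2})$.

For the planted $A^{ij}$ of Step 1, the risk bound gives $\mathbb E\psi(A^{ij})\ge c-o(1)$. Since $\psi\le1$, we get $\mathbb P(\psi(A^{ij})\ge c/2)\ge c/2-o(1)$.

*Step 3: voting.* With $O(N)$ simulations, estimate each $\psi(A^{ij})$ to within $c/8$, with failure probability $e^{-\Omega(N)}$. Accept if, for some $i$, at least $cJ/4$ of the $J$ estimates are at least $3c/8$.

If $\Sigma=\emptyset$, the acceptance probability is at most
$$N2^J\{O(N^{-\epsilon/2})\}^{cJ/4}=N^{-\omega(1)}.$$
If $|\Sigma|\ge n$, it tends to one by the law of large numbers. ∎

**Proof of Theorem 4.1.** For each $m$-set $w$ of vertices of $G$, fix disjoint blocks $V_1,W_1,\dots,V_J,W_J$ outside $w$, each of size $M'$. Round $j$ has three steps.

1. Count the copies of the pattern in $V_j$, and reject if there are more than $N_1$. Otherwise list them, and reject if two intersect.
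2. Form the bundles, and compute $(X_e)$ using $W_j$.
3. Run the procedure of Lemma 5.4 on $(X_e)$.

Accept $w$ if more than half of its rounds accept. Output the union $\hat C$ of the accepted sets.

Although the pattern grows with $M$, Step 1 takes polynomial time. Working upward from the leaves, compute for each $u\in V$ and each choice of $\phi(u)$ the number of ways to embed the descendants of $u$. The cells are disjoint, so these numbers multiply over children. Backtracking through the positive counts then lists the copies. The other steps also take polynomial time, apart from the calls to $T$.

Given $w\cap C$, the rounds are independent, since they use disjoint sets of edges and membership variables. Within a round, Step 1 uses neither the memberships in $W_j$ nor the edges meeting $W_j$. Lemma 5.3 therefore applies conditionally on the outcome of Step 1 and on $C\cap V_j$.

Suppose $w\not\subset C$. By Lemmas 5.2(I), 5.3 and 5.4, a round accepts with probability at most
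$$M^{-\delta/4+o(1)}+M^{-\kappa/4}+N^{-\omega(1)}\le M^{-c_1}$$
for a constant $c_1>0$. So $w$ is accepted with probability at most $2^JM^{-c_1J/2}=M^{-\omega(1)}$. A union bound over $w$ gives $\hat C\subset C$ with probability $1-o(1)$.

Suppose $w\subset C$. By Lemmas 5.2(II), 5.3 and 5.4, each round accepts with probability $1-o(1)$, and hence so does the majority. The expected number of rejected $m$-subsets of $C$ is thus $o((\rho M)^m)$. Since $|C|/(\rho M)\to1$ in probability, all but a vanishing fraction of the $m$-subsets of $C$ are accepted. Their union has $(1-o(1))|C|$ vertices. This proves (I).

For an Erdős–Rényi input, $\Sigma=\emptyset$ always. Only the first kind of hit occurs in Lemma 5.3, without the factor $1-\rho$, and the same error bound holds. The argument for $w\not\subset C$ then applies to every $w$, which proves (II). ∎

**Proof of Proposition 4.3.** Write $z_u=\mathbf 1\{u\in C\}$ and $D=\lfloor1/\Delta\rfloor$. For a graph $\alpha$ with $|\alpha|$ edges and $v(\alpha)$ vertices, put
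$$\chi_\alpha=\prod_{e\in\alpha}\frac{G_e-q_0}{\sqrt{q_0(1-q_0)}}.$$
If $\alpha$ has no isolated vertex, then $\mathbb E[\chi_\alpha\mid z]=\Delta^{|\alpha|/2}\prod_{u\in V(\alpha)}z_u$.

Let $\mathcal A$ be the set of connected graphs that contain vertex 1 and have at most $D$ edges, including the single vertex. Define
$$Y_\alpha=\chi_\alpha\prod_{u\in V(\alpha)}\frac{1-z_u}{1-\rho},\qquad Y=\sum_{\alpha\in\mathcal A}\Delta^{|\alpha|/2}\rho^{v(\alpha)}Y_\alpha.$$
When $V(\alpha)$ avoids $C$, every edge meeting $V(\alpha)$ has probability $q_0$. Hence $\mathbb E[Y_\alpha\chi_\beta]=0$ unless $\alpha$ is the component of vertex 1 in $\beta$, in which case it equals $\mathbb E\chi_{\beta\setminus\alpha}$. It follows that $\mathbb E[Y\chi_\beta]=\mathbb E[z_1\chi_\beta]$ whenever $|\beta|\le D$. Consequently
$$\mathbb E[z_1g]=\mathbb E[Yg]\le(\mathbb EY^2)^{1/2}(\mathbb Eg^2)^{1/2}.$$

For the same reason the $Y_\alpha$ are orthogonal, with $\mathbb EY_\alpha^2=(1-\rho)^{-v(\alpha)}$. Put $\bar\rho=\rho^2/(1-\rho)$. We count graphs on $j+1$ vertices by choosing a spanning tree and then any further edges. Cayley's formula and $\Delta D\le1$ give
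$$\mathbb EY^2=\sum_{\alpha\in\mathcal A}\Delta^{|\alpha|}\bar\rho^{\,v(\alpha)}\le\bar\rho\sum_{j=0}^D\frac{(j+1)^{j-1}}{j!}(M\bar\rho\Delta)^j(1+\Delta)^{j^2}\le\bar\rho\sum_{j\ge0}(e^2M\bar\rho\Delta)^j.$$
If $r<s$, this is $(1+o(1))\rho^2$, proving (I).

For (II), the $\chi_\beta$ are orthonormal under the Erdős–Rényi law. Splitting $\beta$ into components and using the same count,
$$\sum_{|\beta|\le D}(\mathbb E\chi_\beta)^2\le\exp\Big\{M\bar\rho\sum_{j\ge1}(e^2M\bar\rho\Delta)^j\Big\}=\exp\{O((\log M)^{2r-s})\}=1+o(1).$$
The empty graph contributes 1, so the Cauchy–Schwarz inequality gives (II). ∎
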